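\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\<{\langle}
\def\>{\rangle}
\def\D{{\cal D}}
\def\La{\Lambda}
\def\eps{\varepsilon}
\DeclareMathOperator{\Span}{span}
\newtheorem{Theor}{Theorem}
\newtheorem{Lemm}{Lemma}
\begin{document}

\begin{center}
{\Large Dictionaries for which the Orthogonal Greedy Algorithm is almost optimal.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We characterize the dictionaries for which $m$ steps of the Weak Orthogonal Greedy Algorithm give the best $m$-term error up to a constant. In Banach spaces the criterion extends the Konyagin--Temlyakov theorem from bases to redundant dictionaries. For separated, linearly independent dictionaries we show that exact recovery alone implies almost optimal approximation in $(2+\eps)m$ steps, and that the number $2$ is sharp.
\end{abstract}

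\section{Introduction.}

A Lebesgue type inequality compares the error of a greedy algorithm with the best $m$-term error. For thresholding with respect to a basis it is known exactly when such an inequality holds \cite{KT}. For the Orthogonal Greedy Algorithm (Orthogonal Matching Pursuit) the results known to us give sufficient conditions (see \cite{GMS}, \cite{Tr}, \cite{DET}, \cite{TZh}, \cite{L}, \cite{Z}, \cite{LT}, \cite{CDD}). Here we find a condition that is necessary as well.

Let $H$ be a real separable Hilbert space, $\dim H\ge2$. A dictionary $\D$ is a set of unit vectors, called atoms, with dense span. We assume that no two atoms are proportional. We write $P_L$ for the orthogonal projection onto $L$, and $\sigma_m(f)$ for the distance from $f$ to the set of linear combinations of at most $m$ atoms. Put
$$
\|f\|_\D:=\sup_{g\in\D}|\<f,g\>|,\qquad M:=\sup_{g,h\in\D,\ g\ne h}|\<g,h\>|.
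$$

{\sc Weak Orthogonal Greedy Algorithm (WOGA)} {\it Fix $0<t\le1$ and let $f_0:=f$. Given $f_n$, take any $g_{n+1}\in\D$ with
$$|\<f_n,g_{n+1}\>|\ge t\|f_n\|_\D$$
and put $f_{n+1}:=f-P_{\Span(g_1,\dots,g_{n+1})}f$.}

For $t=1$ this is the Orthogonal Greedy Algorithm (OGA). Let $\La_m(t)$ be the least $C\le\infty$ such that
$$
\|f_k\|\le C\sigma_k(f),\qquad 1\le k\le m,
$$
for all $f$ and all realizations of the algorithm. In the terminology of \cite{T}, the dictionary is {\it greedy} if $\sup_m\La_m(t)<\infty$.

Improving a result of A.\,C.~Gilbert, S.~Muthukrishnan and M.\,J.~Strauss \cite{GMS}, J.~Tropp \cite{Tr} obtained the following bound.

{\bf Theorem A.} {\it If $mM\le1/3$, then $\La_m(1)\le(1+6m)^{1/2}$.}

After the papers \cite{DET} and \cite{TZh}, E.~Livshitz \cite{L} reached a constant factor at the price of twice as many steps.

{\bf Theorem B.} {\it If $mM\le1/20$, then OGA satisfies $\|f_{2m}\|\le3\sigma_m(f)$.}

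T.~Zhang \cite{Z} replaced coherence by restricted isometry. We quote the form given by A.~Cohen, W.~Dahmen and R.~DeVore \cite{CDD}; see also \cite{LT}.

{\bf Theorem C.} {\it There are constants $A$, $C$ and $\delta>0$ such that OGA satisfies $\|f_{Am}\|\le C\sigma_m(f)$ whenever the Gram matrix of any $(A+1)m$ atoms has its spectrum in $[1-\delta,1+\delta]$.}

Exact recovery of sparse elements is governed by a condition from \cite{Tr}. For recent work on recovery in the presence of noise see \cite{MMRT}.

{\bf Theorem D.} {\it Let $L$ be spanned by $m$ linearly independent atoms and let $\theta<1$. Suppose that for every other atom $g$ the coefficients of $P_Lg$ have $\ell_1$-norm at most $\theta$. Then OGA recovers every element of $L$ in $m$ steps.}

Our model is the theorem of S.\,V.~Konyagin and V.\,N.~Temlyakov \cite{KT}.

{\bf Theorem E.} {\it A normalized basis of a Banach space is greedy for the thresholding algorithm if and only if it is unconditional and democratic.}

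We call a subspace spanned by finitely many atoms a {\it flat}. For a flat $L$ let $\|f\|_L:=\sup_{g\in\D\cap L}|\<f,g\>|$. Define $\theta_m$ as the least constant in the maximum principle
\begin{equation}\label{theta}
|\<s,g\>|\le\theta_m\|s\|_L,\qquad \dim L\le m,\quad s\in L,\quad g\in\D\setminus L.
\end{equation}
Thus $M=\theta_1\le\theta_2\le\dots$. If any $m+1$ atoms are linearly independent, then $\theta_m$ is the supremum of the $\ell_1$-norms in Theorem~D. Our main result is that for an arbitrary dictionary this one number controls $\La_m(t)$ from both sides, with bounds independent of $m$.

\begin{Theor}\label{Th1}
Let $\D$ be any dictionary, $m\ge1$, $0<t\le1$ and $\theta:=\theta_m$.

{\rm(a)} If $\theta<t$, then
$$
\La_m(t)\le\frac{1+\theta}{1-\theta}\cdot\frac{(t+5\theta)^{1/2}}{(t-\theta)^{3/2}}.
$$
If $\theta_{2m}<t$, the second fraction can be replaced by $(t-\theta_{2m})^{-1}$.

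{\rm(b)} Let $t<1$. If $\theta\ge t$, then $\La_m(t)=\infty$. If $\theta<t$, then
$$
\La_m(t)\ge\frac{(1-\theta)^{3/2}}{t-\theta}-1.
$$
\end{Theor}

So for $t<1$ a dictionary is greedy if and only if $\theta_\infty:=\sup_m\theta_m<t$. Small coherence is a special case: $\theta_m\le mM/(1-(m-1)M)$ when the denominator is positive \cite{Tr}. Under the hypothesis of Theorem~B this gives $\|f_m\|\le1.36\,\sigma_m(f)$.

The next theorem describes the greedy dictionaries.

\begin{Theor}\label{Th2}
{\rm(a)} Let $\theta:=\theta_\infty<1$. Then $\D$ is a disjoint union of blocks, each a single atom or a finite subset of a plane, and
\begin{equation}\label{riesz}
\frac{1-\theta}{1+\theta}\sum\|u_\alpha\|^2\le\Big\|\sum u_\alpha\Big\|^2\le\frac{1+\theta}{1-\theta}\sum\|u_\alpha\|^2
\end{equation}
for all finite families of vectors $u_\alpha$ from the spans of distinct blocks.

{\rm(b)} A linearly independent dictionary has $\theta_\infty<1$ if and only if it is a Riesz basis whose dual basis $\{g^*\}$ satisfies
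\begin{equation}\label{dual}
\vartheta:=\sup_{g\in\D}\ \|g^*\|^{-2}\sum_{h\ne g}|\<g^*,h^*\>|<1.
\end{equation}
In this case $\theta_\infty=\vartheta$.
\end{Theor}

Planar blocks do occur. An orthogonal sum of planes, each carrying three atoms at angles $2\pi/3$, has $\theta_\infty=1/2$.

For OGA itself and $M<1$, exact recovery forces $\theta_m\le1$ (Lemma~\ref{Lfail}). In this borderline case the number $2m$ from Theorem~B turns out to be critical.

\begin{Theor}\label{Th3}
Let $n\ge2m$ and $M<1$. Suppose that any $m+n$ atoms are linearly independent and $\theta_{m+n-1}\le1$. Then OGA satisfies
$$
\|f_n\|\le\frac{12}{1-M}\Big(\frac{n}{n-2m+1}\Big)^{1/2}\sigma_m(f),\qquad f\in H.
$$
The condition on $\theta_{m+n-1}$ holds if, for each $k<m+n$, OGA recovers every combination of $k$ atoms in $k$ steps.
\end{Theor}

\begin{Theor}\label{Th4}
Let $m\ge3$, $n\ge1$ and $D:=n-2m+3\le m/25$. Let $C>0$ be arbitrary if $D\le0$, and let $C=\frac1{50}(m/D)^{1/2}$ if $D\ge1$. There are a finite linearly independent dictionary with $M\le1/2$, $\theta_\infty<1$, and an element $f$ such that every realization of OGA has $\|f_n\|>C\sigma_m(f)$.
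\end{Theor}

For example, let the atoms be indexed by $\mathbb Z^3$, with $\<g_x,g_y\>=\Gamma(x-y)/\Gamma(0)$, where $\Gamma$ is the Green function of the simple random walk. The maximum principle for harmonic functions gives $\theta_\infty\le1$. The Gram matrices have unbounded norms, so Theorem~C does not apply. Theorem~\ref{Th3} gives $\|f_{3m}\|\le21(1-M)^{-1}\sigma_m(f)$ for all $m$. Other coherent dictionaries with exact recovery can be found in \cite{EGSH}.

Now let $\D$ be an infinite dictionary in a real Banach space $X$. Attach to each atom a functional $F_g\in X^*$ with $F_g(g)=1$ and $\|F_g\|\le B$. Assume that the matrices $(F_g(h))_{g,h\in S}$ are invertible for $|S|\le2m$. Let $P_Sf\in\Span S$ be determined by $F_g(P_Sf)=F_g(f)$, $g\in S$. In the definition of WOGA replace $\<f,g\>$ by $F_g(f)$, use the projections $P_S$, and select a new atom at each step. This is the Weak Quasi-Orthogonal Greedy Algorithm of D.~Savu and V.\,N.~Temlyakov \cite{ST}, who proved for incoherent dictionaries a Lebesgue type inequality with a factor of order $m$. Define $\La_m(t)$ and $\theta_m$ as before, and put
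$$
\pi_m:=\sup_{|S|\le m}\|I-P_S\|,\qquad
\mu_m:=\sup_{|R|=|S|\le m}\frac{\|1_R\|}{\|1_S\|},\qquad 1_S:=\sum_{g\in S}g.
$$

\begin{Theor}\label{Th5}
Let $0<t<1$.

{\rm(a)} If $\theta_{2m}<t$, then $\La_m(t)\le C(t)(t-\theta_{2m})^{-1}\pi_{2m}^5\,\mu_m$.

{\rm(b)} If $\La:=\La_m(t)<\infty$, then
$$
\theta_m\le t-\frac{(1-t)^2}{2B\La^2},\qquad \pi_m\le\La,\qquad \mu_m\le C(t)\La^4.
$$
\end{Theor}

Hence, when all the matrices are invertible, $\D$ is greedy if and only if $\theta_\infty<t$, the projections $P_S$ are uniformly bounded, and $\D$ is democratic. For a basis with its coefficient functionals $\theta_\infty=0$, and we obtain Theorem~E for weak thresholding.

Some questions are not settled here. For $t=1$ and $\theta_\infty=1$ we do not determine when exactly $m$ steps suffice. For $t=M=1$ we give no necessary condition; the singular value decomposition shows that OGA can be optimal in that case. We also do not characterize the inequality $\|f_{Am}\|\le C\sigma_m(f)$ in general.

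The main idea taken from \cite{L} is to charge each wrong selection to the part of the residual orthogonal to a near-best subspace. We let this subspace grow with the selections. The link between maximum principles and diagonally dominant inverses is classical \cite{DMS}. Diagonal dominance was used to study greedy regression in \cite{KKMM}.

\section{Preliminary lemmas.}

Since $\|P_Lf\|_L=\|f\|_L$, condition (\ref{theta}) means that
\begin{equation}\label{basic}
|\<P_Lf,g\>|\le\theta_m\|f\|_L,\qquad f\in H,\quad \dim L\le m,\quad g\in\D\setminus L.
\end{equation}
If $M<1$, the atoms are separated. Then $\D$ is countable and each flat contains finitely many atoms. The norm on $L$ dual to $\|\cdot\|_L$ is
$$
|u|_L:=\min\Big\{\sum|a_g|:\ u=\sum_{g\in\D\cap L}a_gg\Big\},
$$
and so
\begin{equation}\label{atomic}
\theta_m=\sup\{|P_Lg|_L:\ \dim L\le m,\ g\in\D\setminus L\}.
\end{equation}
In the first three lemmas $\theta:=\theta_m<1$.

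\begin{Lemm}\label{Langle}
Let $L$, $L'$ be flats of dimension at most $m$ with $L\cap L'=\{0\}$. Then $\|P_{L'}u\|\le\theta\|u\|$ for $u\in L$.
\end{Lemm}
\begin{proof}
The flats have no common atom. By (\ref{basic}) and (\ref{theta}),
$$
\|P_LP_{L'}u\|_L=\|P_{L'}u\|_L\le\theta\|u\|_{L'}\le\theta^2\|u\|_L .
$$
Thus the self-adjoint operator $P_LP_{L'}$ on $L$ has no eigenvalue above $\theta^2$. It remains to note that $\|P_{L'}u\|^2=\<P_LP_{L'}u,u\>$.
\end{proof}

\begin{Lemm}\label{Lbern}
For a flat $L$ of dimension $k\le m$ and any $f\in H$,
$$\|P_Lf\|^2\le k\,\frac{1+\theta}{1-\theta}\,\|f\|_\D^2.$$
\end{Lemm}
\begin{proof}
Take a basis of $L$ consisting of atoms $\psi_1,\dots,\psi_k$. Let $\widetilde\psi_j$ be $\psi_j$ minus its projection onto the span of the preceding atoms. By (\ref{basic}), $|\<f,\widetilde\psi_j\>|\le(1+\theta)\|f\|_\D$. By Lemma~\ref{Langle}, $\|\widetilde\psi_j\|^2\ge1-\theta^2$. Now use $\|P_Lf\|^2=\sum_j\<f,\widetilde\psi_j\>^2/\|\widetilde\psi_j\|^2$.
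\end{proof}

The next lemma lets us avoid any assumption on flats of dimension greater than $m$.

\begin{Lemm}\label{Lboot}
For $0\le i\le m$ we have $\displaystyle\theta_{m+i}\le\theta\,\frac{m+i}{m-\theta i}$.
\end{Lemm}
\begin{proof}
The right side increases with $i$, so it suffices to consider a flat $L$ of dimension exactly $m+i$ and an atom $g\notin L$. The minimum defining $|P_Lg|_L$ is attained on linearly independent atoms, since it is a linear program. Completing them to a basis of $L$, we write
$$
P_Lg=\sum_{j=1}^{m+i}a_j\psi_j,\qquad |P_Lg|_L=\sum_j|a_j|,\qquad |a_1|\ge|a_2|\ge\dots.
$$
Put $L':=\Span(\psi_1,\dots,\psi_m)$, $u:=\sum_{j\le m}a_j\psi_j$ and $\alpha:=\sum_{j\le m}|a_j|$. Minimality gives $|u|_{L'}=\alpha$, and the ordering gives $\sum_{j>m}|a_j|\le\alpha i/m$. We have
$$u=P_{L'}g-\sum_{j>m}a_jP_{L'}\psi_j,$$
and none of the atoms on the right lies in $L'$. By (\ref{atomic}), $\alpha\le\theta+\theta\alpha i/m$. Together with $|P_Lg|_L\le\alpha(1+i/m)$ this proves the lemma.
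\end{proof}

\begin{Lemm}\label{Llevel}
For $0\le l<n$ we have $\|f_n\|_\D\le(1+\theta_n)\|f_l\|_\D$.
\end{Lemm}
\begin{proof}
Let $A=\Span(g_1,\dots,g_n)$. Then $f_n=f_l-P_Af_l$ is orthogonal to the atoms in $A$. For the other atoms apply (\ref{basic}).
\end{proof}

We shall use the following observation.
\begin{equation}\label{first}
\parbox{0.85\textwidth}{If $t<1$ and $|\<f,g\>|\ge t\|f\|_L$ for some atom $g\notin L$, then $g_1$ can be chosen outside $L$.}
\end{equation}
Indeed, either $\|f\|_\D=\|f\|_L$ and $g$ is admissible, or the supremum $\|f\|_\D$ is approached by atoms outside $L$.

\begin{Lemm}\label{Lfail}
Let $M<1$ and $\theta_m>t$. There are $k\le m$ and a combination $f$ of $k$ atoms such that $f_k\ne0$ for some realization if $t<1$, and for every realization if $t=1$.
\end{Lemm}
\begin{proof}
For some flat $L$ of dimension $k\le m$ and some atom $g\notin L$, the set $\{f\in L:\ |\<f,g\>|>t\|f\|_L\}$ is nonempty and open in $L$. There are countably many flats. Hence this set contains an $f$ that lies only in flats containing $L$. The atom $g_1$ may be taken outside $L$ if $t<1$, and must be outside $L$ if $t=1$. Then $\Span(g_1,\dots,g_k)$ does not contain $L$, so it does not contain $f$.
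\end{proof}

\begin{Lemm}\label{Ldom}
If $\D$ is a Riesz basis satisfying {\rm(\ref{dual})}, then $\theta_\infty\le\vartheta$.
\end{Lemm}
\begin{proof}
Let $L$ be a flat, $s\in L$ and $g\in\D\setminus L$. Then
$$0=\<s,g^*\>=\sum_h\<g^*,h^*\>\<s,h\>,$$
so $|\<s,g\>|\le\vartheta\|s\|_\D$. As $\vartheta<1$, this also shows that $\|s\|_\D=\|s\|_L$.
\end{proof}

\section{Notations.}

Fix $f\in H$, a realization of WOGA and a flat $L_0$. Put
$$
A_n:=\Span(g_1,\dots,g_n),\qquad L_n:=L_0+A_n,\qquad d_n:=\min_{0\le l<n}\|f_l\|_\D,
$$
$$
v_n:=f-P_{L_n}f,\qquad w_n:=P_{L_n}f_n.
$$
Since $f-f_n\in L_n$,
\begin{equation}\label{split}
f_n=v_n+w_n,\qquad \|f_n\|^2=\|v_n\|^2+\|w_n\|^2.
\end{equation}
If $f_n\ne0$, then $\dim A_n=n$. We call step $n$ {\it outer} if $g_n\notin L_{n-1}$.

For a finite linearly independent set $U\subset\D$, let $\{g^*\}$ be the dual basis in $\Span U$ and let $K_{gh}:=\<g^*,h^*\>$. The matrix $K$ is inverse to the Gram matrix of $U$, and $g^*=\sum_hK_{gh}h$. Also
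\begin{equation}\label{proj}
P_{\Span(U\setminus\{g\})}\,g=g-\frac{g^*}{K_{gg}}=-\sum_{h\ne g}\frac{K_{gh}}{K_{gg}}\,h.
\end{equation}
For $g\in U$ and $T\subset U$ we define
$$
\kappa_g:=K_{gg}-\sum_{h\ne g}|K_{gh}|,\qquad
Q(T):=\sum_{g\in T}\kappa_g+\sum_{\{g,h\}\subset T}|K_{gh}|.
$$
The last sum is over unordered pairs of distinct atoms.

\section{Main lemmas.}

In Lemmas~\ref{Lcost} and~\ref{Lrest} we assume that $\dim L_0=m$ and $f_m\ne0$. We denote by $k$ the number of outer steps among the first $m$.

\begin{Lemm}\label{Lcost}
We have
$$\|v_0\|^2-\|v_m\|^2\ge d_m^2\sum_{i=0}^{k-1}(t-\theta_{m+i})_+^2.$$
\end{Lemm}
\begin{proof}
Let step $n$ be outer and be preceded by $i$ outer steps. Then $\dim L_{n-1}=m+i$. By (\ref{split}) and (\ref{basic}),
$$
t\|f_{n-1}\|_\D\le|\<f_{n-1},g_n\>|\le|\<v_{n-1},g_n\>|+\theta_{m+i}\|f_{n-1}\|_\D.
$$
Since $v_n=v_{n-1}-P_{L_n}v_{n-1}$ and $g_n\in L_n$, we get
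$$
\|v_{n-1}\|^2-\|v_n\|^2\ge\<v_{n-1},g_n\>^2\ge(t-\theta_{m+i})_+^2d_m^2.
$$
At all other steps $v_n=v_{n-1}$. Summing over $n$ completes the proof.
\end{proof}

\begin{Lemm}\label{Lrest}
If $\theta:=\theta_m<1$, then
$$\|w_m\|^2\le k\Big(\frac{1+\theta}{1-\theta}\Big)^2d_m^2.$$
\end{Lemm}
\begin{proof}
We have $\dim L_m=m+k$ and $\dim A_m=m$. Hence $L_m$ is the direct sum of $A_m$ and a flat $L'$ of dimension $k\le m$. The vector $w_m$ lies in $L_m$ and is orthogonal to $A_m$, so $w_m=u-P_{A_m}u$ for some $u\in L'$. By Lemma~\ref{Langle}, $\|u\|\le(1-\theta^2)^{-1/2}\|w_m\|$. Therefore
$$
\|w_m\|^2=\<w_m,u\>=\<f_m,u\>\le(1-\theta^2)^{-1/2}\|P_{L'}f_m\|\,\|w_m\|.
$$
Lemmas~\ref{Lbern} and~\ref{Llevel} now give
$$
\|w_m\|^2\le\frac{k\|f_m\|_\D^2}{(1-\theta)^2}\le\frac{k(1+\theta)^2d_m^2}{(1-\theta)^2}.
$$
\end{proof}

When $\theta_m=t=1$, an outer step may cost nothing. The next lemma will show that this cannot happen much more than $m$ times. Identity (\ref{foster}) below is a row by row form of Foster's identity for electrical networks \cite{F}.

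\begin{Lemm}\label{Lfoster}
Let $M<1$ and $\kappa_g\ge0$ for all $g\in U$. Then $K_{gg}\le(1-M)^{-1}$. For each partition $U=S\cup T$,
$$
4Q(T)\ge|T|-|S|,\qquad \sum_{g,h\in T}|K_{gh}|\le4Q(T)+\frac{|S|}{1-M}.
$$
\end{Lemm}
\begin{proof}
For $g\ne h$ put $\omega_{gh}:=|K_{gh}|+K_{gh}\<g,h\>$. These numbers are symmetric, and $(1-M)|K_{gh}|\le\omega_{gh}\le2|K_{gh}|$. The equalities $\<g^*,g\>=\|g\|=1$ give
\begin{equation}\label{foster}
\kappa_g+\sum_{h\ne g}\omega_{gh}=1.
\end{equation}
Hence $(1-M)K_{gg}\le1$. Summing (\ref{foster}) over $S$, we see that $\sum_{g\in T,\,h\in S}\omega_{gh}\le|S|$. Summing it over $T$, we then obtain $|T|\le4Q(T)+|S|$. Finally,
$$
\sum_{g,h\in T}|K_{gh}|=\sum_{g\in T}\kappa_g+4\sum_{\{g,h\}\subset T}|K_{gh}|+\sum_{g\in T,\,h\in S}|K_{gh}|
\le4Q(T)+\sum_{h\in S}K_{hh}.
$$
\end{proof}

\section{Proof of Theorem \ref{Th1}.}

(a) The bounds do not decrease with $m$, so it suffices to estimate $f_m$. We may assume $f_m\ne0$. Then $\sigma_m(f)$ is the infimum of $\|v_0\|$ over flats $L_0$ of dimension $m$. Suppose that $J\in(0,1]$ satisfies
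\begin{equation}\label{J}
\sum_{i=0}^{k-1}(t-\theta_{m+i})_+^2\ge kJ,\qquad 0\le k\le m.
\end{equation}
Put $C:=\frac{1+\theta}{1-\theta}J^{-1/2}\ge1$. By (\ref{split}) and Lemmas~\ref{Lcost} and~\ref{Lrest},
$$
\|f_m\|^2\le\|v_m\|^2+C^2(\|v_0\|^2-\|v_m\|^2)\le C^2\|v_0\|^2.
$$

If $\theta_{2m}<t$, take $J=(t-\theta_{2m})^2$. In general, Lemma~\ref{Lboot} with $x=i/m$ gives
$$
(t-\theta_{m+i})_+\ge\frac{(t-\theta-\theta(1+t)x)_+}{1-\theta x}\ge(t-\theta-2\theta x)_+.
$$
The right side is nonincreasing in $x$, and $i/m\le i/k$. So the sum in (\ref{J}) is at least $k\int_0^1(t-\theta-2\theta x)_+^2\,dx$. For $z\ge0$ we have
$$\int_0^1(1-zx)_+^2\,dx\ge\frac1{1+3z}.$$
Indeed, the integral equals $1/(3z)$ if $z\ge1$. If $z\le1$, its product with $1+3z$ is $1+z(2-8z/3+z^2)\ge1$. Taking $z=2\theta/(t-\theta)$, we obtain (\ref{J}) with $J=(t-\theta)^3/(t+5\theta)$.

(b) Suppose that $\La:=\La_m(t)<\infty$. If $M>t$, the algorithm applied to an atom can select a different atom, which contradicts $\La<\infty$. So $M<1$, and Lemma~\ref{Lfail} gives $\theta\le t$.

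Take a nonzero flat $L$ of dimension $k\le m$ and an atom $g\notin L$. The functional $\<\cdot,g\>$ attains its maximum $\theta':=|P_Lg|_L$ on the polytope $\{s\in L:\|s\|_L\le1\}$ at a vertex $s$. The atoms $\psi\in L$ with $|\<s,\psi\>|=1$ span $L$, and $\|s\|_\D=1$. Put
$$
f:=s+v,\qquad v:=(t-\theta')\frac{g-P_Lg}{\|g-P_Lg\|^2}.
$$
By Lemma~\ref{Langle}, $\sigma_k(f)\le\|v\|\le(t-\theta')(1-\theta)^{-1/2}$.

We have $\|f\|_L=1$ and $\<f,g\>=t$. By (\ref{first}) there is a realization with $g_1\notin L$. Then $A_k$ does not contain $L$, so one of the atoms $\psi$ lies outside $A_k$. By (\ref{basic}),
$$
1-\theta\le|\<s-P_{A_k}s,\psi\>|\le\|f_k\|+\|v\|\le(\La+1)\|v\|.
$$
Thus $(\La+1)(t-\theta')\ge(1-\theta)^{3/2}$. By (\ref{atomic}) we may let $\theta'\to\theta$, which gives both assertions. $\square$

\section{Proof of Theorem \ref{Th2}.}

(a) If $s\ne0$ lies in a flat $L$, then $\|s\|_\D$ is attained, and only at atoms of $L$. Consequently, {\it if two flats intersect in a line, then this line contains an atom.}

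We claim that every minimal linearly dependent set of atoms has three elements. Suppose that $\sum_{j=1}^pc_j\psi_j=0$ is a minimal dependence with $p\ge4$. The span of the first three atoms and the span of the others intersect in the line through $c_1\psi_1+c_2\psi_2+c_3\psi_3$. In the basis $c_1\psi_1,c_2\psi_2,c_3\psi_3$ we therefore have atoms in the directions
$$(1,0,0),\quad(0,1,0),\quad(0,0,1),\quad(1,1,1).$$
We follow the classical construction of the M\"obius net. Each of the identities
\begin{align*}
(1,1,0)&=(1,0,0)+(0,1,0)=(1,1,1)-(0,0,1),\\
(j+1,1,1)&=(j,0,1)+(1,1,0)=(1,1,1)+j(1,0,0),\\
(j+1,0,1)&=(j+1,1,1)-(0,1,0)=(0,0,1)+(j+1)(1,0,0)
\end{align*}
places its left side in two distinct planes. By induction there is an atom in the direction $(j,0,1)$ for every $j\ge0$. But a flat contains finitely many atoms, and the claim follows.

Take as blocks the sets $\D\cap L$, where $L$ is a plane containing at least three atoms, and all remaining single atoms. Two such planes cannot share an atom: two further atoms from each would form a minimal dependent set of size four. So the blocks are disjoint. Choose two atoms from every planar block and add all single atoms. The resulting set contains no dependent triple, so by the claim it is linearly independent.

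Hence Lemma~\ref{Langle} applies to the spans of two disjoint finite families of blocks. For vectors $u,u'$ from these spans, both numbers $\|u\pm u'\|^2$ lie between $(1-\theta)(\|u\|^2+\|u'\|^2)$ and $(1+\theta)(\|u\|^2+\|u'\|^2)$. So changing signs in $\|\sum u_\alpha\|^2$ alters it by a factor of at most $(1+\theta)/(1-\theta)$. Averaging over the signs gives (\ref{riesz}).

(b) Let $\D$ be linearly independent and $\theta_\infty<1$. All blocks are single atoms, so $\D$ is a Riesz basis. Fix $g$ and let finite sets $S$ increase to $\D\setminus\{g\}$. Then $P_{\Span S}\,g\to g-g^*/\|g^*\|^2$. The coefficient of $h\ne g$ in the limit is $-\<g^*,h^*\>/\|g^*\|^2$. By (\ref{atomic}) and Fatou's lemma, $\vartheta\le\theta_\infty$. Lemma~\ref{Ldom} gives the rest. $\square$

\section{Proof of Theorem \ref{Th3}.}

The last assertion follows from Lemma~\ref{Lfail}. To prove the inequality, assume $f_n\ne0$. Let $S$ be a set of at most $m$ atoms and $L_0:=\Span S$. Put
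$$
U:=S\cup\{g_1,\dots,g_n\},\quad T:=U\setminus S,\quad R:=S\setminus\{g_1,\dots,g_n\},\quad r:=|R|.
$$
If $r=0$, then $\|f_n\|\le\|v_0\|$, so let $r\ge1$. By (\ref{atomic}) and (\ref{proj}), all $\kappa_g$ are nonnegative. Since $|T|=n-|S|+r$, Lemma~\ref{Lfoster} gives
\begin{equation}\label{p}
4Q(T)\ge p:=n-2m+r.
\end{equation}

Let $g=g_l\in T$. The difference $f-f_{l-1}$ is a combination of $g_1,\dots,g_{l-1}$, so
$$\<f,g^*\>=\<f_{l-1},g^*\>=\sum_{h\in U}K_{gh}\<f_{l-1},h\>.$$
The terms with $h=g_j$, $j<l$, vanish, and $|\<f_{l-1},h\>|$ is largest at $h=g$. Therefore
$$
|\<f,g^*\>|\ge d_n\Big(\kappa_g+\sum_{j<l}|K_{gg_j}|\Big).
$$
Choose signs in $z:=\sum_{g\in T}\pm g^*$ so that $\<f,z\>=\sum_{g\in T}|\<f,g^*\>|$. Each pair of atoms in $T$ is counted when its later member is selected, so $\<f,z\>\ge d_nQ(T)$. As $z\perp L_0$, Lemma~\ref{Lfoster} yields
$$
d_nQ(T)\le\<v_0,z\>\le\|v_0\|\Big(\frac{4Q(T)+m}{1-M}\Big)^{1/2}.
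$$
Using (\ref{p}) and $p+m\le n$, we get
$$
d_n^2\le\frac{16n}{(1-M)p^2}\|v_0\|^2.
$$

The numbers $\<f_n,g\>$, $g\in U$, vanish outside $R$. By Lemma~\ref{Llevel} they are at most $2d_n$ in modulus. Hence
$$
\|w_n\|^2=\sum_{g,h\in R}K_{gh}\<f_n,g\>\<f_n,h\>\le4d_n^2\sum_{g\in R}2K_{gg}\le\frac{8r\,d_n^2}{1-M}.
$$
Since $p^2\ge r(n-2m+1)$ and $\|v_n\|\le\|v_0\|$, formula (\ref{split}) gives
$$
\|f_n\|^2\le\Big(1+\frac{128\,n}{(1-M)^2(n-2m+1)}\Big)\|v_0\|^2.
$$
Taking the infimum over $S$ finishes the proof. $\square$

\section{Proof of Theorem \ref{Th4}.}

Let $\Delta:=2\max(D,0)$ and $k:=m-2+\Delta$, and let $\eps>0$ be small. Split $\{1,\dots,k\}$ into sets $T_1$ and $T_2$. If $D\le0$, take $T_2=\emptyset$. If $D\ge1$, take $|T_1|=\lceil m/2\rceil$, so that $|T_2|\ge m/3$. Put
$$
\beta_i:=1-\eps,\ \ \lambda_i:=m\ \ (i\in T_1),\qquad
\beta_i:=1-\Delta/|T_2|,\ \ \lambda_i:=3\ \ (i\in T_2).
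$$
Then $0<\beta_i<1$ and $\sum\beta_i\le m-2$. Define
$$
b:=1+\sum\beta_i(1-\beta_i),\qquad a:=\frac1{1+b}\le\frac12,\qquad \gamma_i:=1-a\beta_i^2\ge1-a.
$$

Let $s_1,\dots,s_m$ be the vertices of a regular simplex with $\sum s_j=0$ and $\|s_j\|^2=1-a$. Let $u,e_1,\dots,e_k$ be orthogonal to them and to each other, with $\|u\|^2=a$ and $\|e_i\|=1$. The dictionary consists of the unit vectors
$$
\psi_j:=u+s_j,\qquad h_i:=\beta_iu+\gamma_i^{1/2}e_i,
$$
and $H$ is their span. The inner products of distinct atoms are $a-\frac{1-a}{m-1}$, $a\beta_i$ and $a\beta_i\beta_l$, so $M\le1/2$. The dual basis is
$$
h_i^*=\gamma_i^{-1/2}e_i,\qquad
\psi_j^*=\frac{m-1}{m(1-a)}\,s_j+\frac1m\Big(\frac ua-\sum_i\beta_ih_i^*\Big).
$$

We have $\<h_i^*,h_l^*\>=0$ for $i\ne l$, and $\<h_i^*,\psi_j^*\>=-\beta_i/(m\gamma_i)$. For $j\ne l$,
$$
m^2\<\psi_j^*,\psi_l^*\>=\frac1a+\sum\frac{\beta_i^2}{\gamma_i}-\frac{m-1}{1-a}\le\frac{b+\sum\beta_i^2-(m-1)}{1-a}\le0.
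$$
So the off-diagonal entries of $K$ are nonpositive. Its row sums are
$$
\frac{1-\beta_i}{\gamma_i}>0\qquad\mbox{and}\qquad
\frac1m\Big(\frac1a-\sum\frac{\beta_i(1-\beta_i)}{\gamma_i}\Big)\ge\frac1{m(1-a)}>0.
$$
By Lemma~\ref{Ldom}, $\theta_\infty<1$.

Put $\eta_i:=(1-\beta_i)\lambda_i$ and $f:=\sum\psi_j+\sum\eta_ih_i^*$. For small $\eps$,
\begin{equation}\label{noise}
\sigma_m(f)^2\le2\sum\eta_i^2\le\frac{54\Delta^2}m+O(\eps^2),\qquad
\sum\frac{\beta_i\eta_i}{\gamma_i}\le6\Delta+O(\eps)\le\frac m2.
\end{equation}
Suppose that the atoms selected so far are $h_i$, $i\in E$. Write the residual as $f-\sum c_ih_i$, where $c_i=0$ for $i\notin E$. Its inner product with each $\psi_j$ is $\ell:=a(m-\sum c_i\beta_i)$. Its inner product with $h_i$ is $\beta_i\ell+\eta_i-\gamma_ic_i$, and this vanishes for $i\in E$. Hence
$$
\ell=\Big(m-\sum_{i\in E}\frac{\beta_i\eta_i}{\gamma_i}\Big)\Big/\Big(\frac1a+\sum_{i\in E}\frac{\beta_i^2}{\gamma_i}\Big).
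$$
Thus $0<\ell<m$. If $D\ge1$ and $E\supset T_1$, then moreover $\ell<3$. So while $|E|<k$ there is an $i\notin E$ with $\lambda_i>\ell$, that is, with $\beta_i\ell+\eta_i>\ell$. It follows that OGA selects all the $h_i$ before any $\psi_j$.

Let $R$ be the set of those $j$ for which $\psi_j$ is unselected after $n$ steps. Since $m+k-n=\Delta+1-D$, we have $|R|\ge1+\max(D,0)$. For $j\in R$, by (\ref{noise}),
$$\<f_n,\psi_j^*\>=\<f,\psi_j^*\>=1-\frac1m\sum\frac{\beta_i\eta_i}{\gamma_i}\ge\frac12.$$
The signs of the entries of $K$ and Lemma~\ref{Lfoster} give $\|\sum_{j\in R}\psi_j^*\|^2\le2|R|$. Therefore $\|f_n\|^2\ge|R|/8$.

If $D\le0$, then $\sigma_m(f)\to0$ as $\eps\to0$, while $\|f_n\|^2\ge1/8$. If $D\ge1$, then $\sigma_m(f)^2\le216D^2/m+O(\eps^2)$ and $\|f_n\|^2>D/8$. As $8\cdot216<50^2$, the theorem follows. $\square$

\section{Proof of Theorem \ref{Th5}.}

We adapt the scheme of \cite{KT}. The new difficulty is that the projections $P_S$ do not commute; it is handled in Lemma~\ref{Lrandom}. Below $C$ depends only on $t$. Put
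$$
\|f\|_S:=\max_{g\in S}|F_g(f)|,\qquad \varphi(S):=\max\{\|w\|:\ w\in\Span S,\ \|w\|_S\le1\}.
$$
Inequality (\ref{basic}), observation (\ref{first}) and Lemma~\ref{Llevel} hold with the same proofs.

Let $|U|\le N\le2m$ and $\theta:=\theta_N\le t$. For $g\in U$ define
$$
Y_g:=F_g\circ(I-P_{U\setminus\{g\}})=F_g-\sum_{h\in U\setminus\{g\}}W_{gh}F_h,
$$
and put $W_{gg}:=0$. By (\ref{basic}),
\begin{equation}\label{Y}
\sum_h|W_{gh}|\le\theta,\qquad |Y_g(g)-1|\le\theta^2,\qquad Y_g(h)=0\quad(h\in U,\ h\ne g).
\end{equation}

\begin{Lemm}\label{Lrandom}
If $R\subset U$, $v\in X$ and $|Y_g(v)|\ge1$ for all $g\in R$, then $\varphi(R)\le64(1-\theta)^{-1}\pi_N^2\|v\|$.
\end{Lemm}
\begin{proof}
Let $\xi$ be a norming functional of a vector attaining $\varphi(R)$. Then $\xi\circ P_R=\sum_{g\in R}\alpha_gF_g$ with $\sum|\alpha_g|\ge\varphi(R)$. Put $y_g:=Y_g(v)$ and $R_+:=\{g\in R:\alpha_gy_g>0\}$. Changing the sign of $v$ if necessary, we may assume $\sum_{g\in R_+}|\alpha_g|\ge\varphi(R)/2$.

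Let $\delta:=(1-\theta)/4$. Form a random set $Z$ by including each $g\in R_+$ independently with probability $\delta/|y_g|\le\delta$. The numbers $\rho_g:=F_g(v-P_{U\setminus Z}v)$ vanish on $U\setminus Z$. On $Z$ they satisfy $(I-W_Z)\rho=y$, where $W_Z$ is the restriction of $W$ to $Z\times Z$.

The entries of $(I-W_Z)^{-1}$ are bounded in modulus by those of $V:=\sum_{p\ge0}|W|^p$, where $|W|:=(|W_{gh}|)$. The row sums of $V$ are at most $(1-\theta)^{-1}$. The diagonal entries of $(I-W_Z)^{-1}$ are at least $1/2$. To see this, let $c$ be the column with index $g$. Then $|c_h|\le\theta\|c\|_\infty$ for $h\ne g$, so $\|c\|_\infty=|c_g|$ and $|c_g-1|\le\theta|c_g|$.

Hence for $g\in Z$,
$$
\alpha_g\rho_g\ge|\alpha_g|\Big(\frac{|y_g|}2-\sum_{h\in Z\setminus\{g\}}V_{gh}|y_h|\Big).
$$
By independence, for $g\in R_+$,
$$\mathbb E\,\alpha_g\rho_g\ge|\alpha_g|\Big(\frac\delta2-\frac{\delta^2}{1-\theta}\Big)=\frac{|\alpha_g|\delta}4.$$
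Since $\|P_R\|\le2\pi_N$, summation over $R_+$ gives
$$
\frac{\delta\varphi(R)}8\le\mathbb E\,\xi\big(P_R(v-P_{U\setminus Z}v)\big)\le2\pi_N^2\|v\|.
$$
\end{proof}

Take $U=R$ and $v=1_R$. By (\ref{Y}), $1-\theta^2\le Y_g(1_R)\le2$ and $\|1_R\|_R\le2/(1-\theta)$. With the lemma this gives
\begin{equation}\label{phi}
\|1_R\|\le C\varphi(R),\qquad \varphi(R)\le C\pi_N^2\|1_R\|.
\end{equation}
As in Lemma~\ref{Langle}, for disjoint sets $R$, $A$ of at most $N$ atoms,
\begin{equation}\label{two}
\|P_Au\|_R\le\theta^2\|u\|_R,\qquad u\in\Span R.
\end{equation}

(a) Let $N=2m$. Write $f=s+v$ with $s\in\Span S$, $|S|=m$. Put
$$A:=\{g_1,\dots,g_m\},\quad U:=S\cup A,\quad T:=A\setminus S,\quad R:=S\setminus A,$$
so that $|R|=|T|$. For $g=g_l\in T$, (\ref{Y}) gives
$$|Y_g(v)|=|Y_g(f_{l-1})|\ge(t-\theta)d_m.$$
By Lemma~\ref{Lrandom} and (\ref{phi}),
$$
d_m\varphi(R)\le C\pi_N^2\mu_m\,d_m\varphi(T)\le C(t-\theta)^{-1}\pi_N^4\mu_m\|v\|.
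$$
We have $f_m=(I-P_U)v+w$, where $w:=P_Uf_m$. Since $P_Aw=0$, we can write $w=(I-P_A)u$ with $u\in\Span R$. By (\ref{two}) and Lemma~\ref{Llevel},
$$(1-\theta^2)\|u\|_R\le\|w\|_R=\|f_m\|_R\le2d_m.$$
Thus $\|f_m\|\le\pi_N\|v\|+C\pi_Nd_m\varphi(R)$, which proves (a).

(b) Suppose $\theta_m>t$. By (\ref{first}) there is a combination of $k\le m$ atoms for which $g_1$ can be chosen outside these atoms. After a small perturbation all its coefficients are nonzero. Since any $2m$ atoms are linearly independent, $f_k\ne0$. This contradicts $\La<\infty$. So $\theta:=\theta_m\le t$, and we take $N=m$.

Let $1\le|S|=k\le m$, $v\in X$, $a>4(1-\theta)^{-2}\|v\|_\D$ and $f:=v+a1_S$. We claim that the algorithm can select exactly $S$ in the first $k$ steps. Suppose it has selected a proper subset $A$ of $S$, and put $s:=(I-P_A)1_S$. Use (\ref{Y}) with $U=S$. For $g\in S\setminus A$ we have $Y_g(s)\ge1-\theta^2$, whence $\|s\|_S\ge1-\theta$. For $h\notin S$ we have $|F_h(s)|\le\theta\|s\|_S$. Finally, $\|(I-P_A)v\|_\D\le2\|v\|_\D$. So the supremum for the residual is attained in $S\setminus A$, as claimed. It follows that
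\begin{equation}\label{test}
\|(I-P_S)v\|\le\La\sigma_k(f)\le\La\|v\|.
\end{equation}
Hence $\pi_m\le\La$.

Now let $R\cap S=\emptyset$, $|R|=k$, and let $v$ attain $\varphi(R)$. Then $\|v\|_\D\le1$, we may take $a=5(1-t)^{-2}$, and $\sigma_k(f)\le a\|1_S\|$. By (\ref{two}) and the first inequality in (\ref{test}),
$$
(1-\theta^2)\varphi(R)\le\|v-P_RP_Sv\|=\|P_R(I-P_S)v\|\le2\La^2a\|1_S\|.
$$
With (\ref{phi}) this gives $\|1_R\|\le C\La^2\|1_S\|$. For overlapping sets we pass through a third set disjoint from both, and obtain $\mu_m\le C\La^4$.

It remains to repeat the proof of Theorem~\ref{Th1}(b). Fix $S$ and $g\notin S$. Let $s$ be a vertex of the cube $\{s\in\Span S:\|s\|_S\le1\}$ at which $F_g$ takes its maximum $\theta'$. Let $v$ be the multiple of $g-P_Sg$ with $F_g(v)=t-\theta'$. Then $\|v\|\le\La(t-\theta')/(1-\theta^2)$. For $f=s+v$ the algorithm can select in $k=|S|$ steps a set $A\ne S$. For $\psi\in S\setminus A$,
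$$
1-\theta\le|F_\psi(s-P_As)|\le B\big(\|f_k\|+\|(I-P_A)v\|\big)\le2B\La\|v\|.
$$
So $t-\theta'\ge(1-t)^2/(2B\La^2)$, and we let $\theta'\to\theta$. $\square$

\begin{thebibliography}{99}

\bibitem{CDD} A.~Cohen, W.~Dahmen, R.~DeVore, Orthogonal matching pursuit under the restricted isometry property, Constr. Approx. 45 (2017), 113--127.

\bibitem{DMS} C.~Dellacherie, S.~Mart\'{\i}nez, J.~San Mart\'{\i}n, Inverse $M$-Matrices and Ultrametric Matrices, Lecture Notes in Math. 2118, Springer, 2014.

\bibitem{DET} D.\,L.~Donoho, M.~Elad, V.\,N.~Temlyakov, On Lebesgue-type inequalities for greedy approximation, J. Approx. Theory 147 (2007), 185--195.

\bibitem{EGSH} C.~Elvira, R.~Gribonval, C.~Soussen, C.~Herzet, When does OMP achieve exact recovery with continuous dictionaries?, arXiv:1904.06311.

\bibitem{F} R.\,M.~Foster, The average impedance of an electrical network, in: Reissner Anniversary Volume, 1949, 333--340.

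\bibitem{GMS} A.\,C.~Gilbert, S.~Muthukrishnan, M.\,J.~Strauss, Approximation of functions over redundant dictionaries using coherence, Proc. SODA 2003, 243--252.

\bibitem{KKMM} J.~Kelner, F.~Koehler, R.~Meka, A.~Moitra, Learning some popular Gaussian graphical models without condition number bounds, Proc. NeurIPS 2020.

\bibitem{KT} S.\,V.~Konyagin, V.\,N.~Temlyakov, A remark on greedy approximation in Banach spaces, East J. Approx. 5 (1999), 365--379.

\bibitem{L} E.~Livshitz, On the optimality of Orthogonal Greedy Algorithm for $M$-coherent dictionaries, arXiv:1003.5349.

\bibitem{LT} E.\,D.~Livshitz, V.\,N.~Temlyakov, Sparse approximation and recovery by greedy algorithms, IEEE Trans. Inform. Theory 60 (2014), 3989--4000.

\bibitem{MMRT} M.~Makurin, Yu.~Malykhin, K.~Ryutin, V.~Temlyakov, Some theoretical and practical results on noisy signals recovery, arXiv:2609.11765.

\bibitem{ST} D.~Savu, V.\,N.~Temlyakov, Lebesgue-type inequalities for greedy approximation in Banach spaces, IEEE Trans. Inform. Theory 59 (2013), 1098--1106.

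\bibitem{T} V.\,N.~Temlyakov, Multivariate Approximation, Cambridge University Press, 2018.

\bibitem{TZh} V.\,N.~Temlyakov, P.~Zheltov, On performance of greedy algorithms, J. Approx. Theory 163 (2011), 1134--1145.

\bibitem{Tr} J.\,A.~Tropp, Greed is good: algorithmic results for sparse approximation, IEEE Trans. Inform. Theory 50 (2004), 2231--2242.

\bibitem{Z} T.~Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inform. Theory 57 (2011), 6215--6221.

\end{thebibliography}
\end{document}
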